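\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\Xc{\mathcal{X}}
\def\Mc{\mathcal{M}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Oc{\mathcal{O}}
\def\Oct{\tilde{\mathcal{O}}}
\def\xs{x^{\star}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\avg}{avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayesian Optimization from Human Feedback:\\ A Short Proof of the Near-Optimal Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian Optimization from Human Feedback (BOHF), a learner maximizes an unknown function using noisy pairwise comparisons. The main theorem of Kayal et al.\ (2025) states that their algorithm, MR-LPF, has regret $\Oct(\sqrt{\Gamma(T)T})$ for all horizons $T$ beyond some constant $T_0$, where $\Gamma$ is the maximum information gain. We give a short, self-contained proof for the same algorithm, with the same parameters and the same constants in the bound. It rests on one observation: a Newton step maps the box formed by the desired confidence intervals into itself, so the box contains the estimator. This avoids the data-dependent operator of the original proof, and with it a gap in that proof. Our $T_0$ is larger than the value proposed in the original appendix. We show by example that the theorem is false with that value.
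\end{abstract}

\section{Introduction}

People often find it easier to compare two options than to score one. BOHF models optimization with such feedback. At each step the learner submits two actions and sees which is preferred, with a probability given by the sigmoid of their difference in utility. The utility lies in a reproducing kernel Hilbert space (RKHS).

\citet{kayal} introduced Multi-Round Learning from Preference-based Feedback (MR-LPF) for this problem. Their Theorem~4.1 bounds its regret by $\Oct(\sqrt{\Gamma(T)T})$ for $T\ge T_0$. This is the rate known for scalar feedback, and it does not involve the curvature parameter $\kappa$ of the sigmoid.

The difficulty is to obtain confidence intervals for kernel logistic regression, whose solution has no closed form. The original proof writes the estimation error through a mean-value operator $G_t$, which averages the Hessian between the truth and the estimator. It imports lemmas comparing $G_t$ with the design operator, and then applies a sub-Gaussian bound to a noise sum whose weights involve $G_t^{-1}$. These weights depend on the noise, so the last step is not justified. The comparison also needs a curvature bound at the estimator, while $\kappa$ gives one only at the truth.

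We do not expand the estimator at all. We write down the box in which it should lie, and check that a Newton step with the deterministic Hessian at the truth preserves this box. A single inequality controls the noise, the regularization bias and the nonlinearity. The proof needs no mean-value operator, no operator-norm estimates and no prior information about the estimator. Beyond linear algebra and calculus, it uses only Hoeffding's inequality and Brouwer's fixed point theorem.

The complete proof occupies Appendices~\ref{app:regret} and~\ref{app:conf}. Appendix~\ref{app:examples} is not part of it, and only shows why the original value of $T_0$ has to be changed.

\subsection{Related Work}

For other BOHF algorithms, \citet{xu} obtained regret $\Oct((\Gamma(T)T)^{3/4})$ and \citet{pasztor} obtained $\Oct(\kappa^2\Gamma(T)\sqrt T)$. More recently, \citet{benyahmed} obtained $\Oct(\Gamma(T)\sqrt T+\kappa\Gamma(T)^3)$. We know of no analysis of MR-LPF other than the original one.

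\subsubsection{Conventional BO}

The round structure of MR-LPF comes from \citet{liscarlett}. Our passage from confidence intervals to regret follows them and \citet{kayal}, and uses the determinant argument of \citet{srinivas}. Our bounds on noise and bias adapt those of \citet{vakili} for kernel ridge regression.

\subsubsection{Logistic Regression with a Fixed Design}

\citet{liluzhou} and \citet{jun} prove pointwise intervals for the unregularized estimator in finite dimension, under burn-in conditions. They treat the random mean-value matrix as a perturbation of the Hessian. In \citet{jun} this takes self-concordance, a covering argument and an implicit inequality for the largest error. None of these is needed here.

Locating an estimator as a fixed point of a Newton map is a known device. We take it from \citet{ravikumar}, who apply Brouwer's theorem to the graphical lasso. \citet{kuchibhotla} develops a version based on contractions, and \citet{lixu} use Brouwer's theorem for parametric Bradley--Terry--Luce models. Our contribution is to take the algorithm's own confidence box, slightly shrunk, as the invariant set.

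\section{Preliminaries and Problem Formulation}

\subsection{BOHF Framework}

Let $\Xc$ be the action set. It is finite, as the parameters in the original theorem require. Let $f:\Xc\to\mathbb R$ be the utility, $\xs$ a maximizer, and $h(x,x')=f(x)-f(x')$. At step $t$ the learner picks $(x_t,x_t')$ and observes a fresh Bernoulli variable $y_t$ with mean $\mu(h(x_t,x_t'))$, where $\mu(u)=1/(1+e^{-u})$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\frac{\Delta(x_t)+\Delta(x_t')}{2},\qquad \Delta(x)=\mu(h(\xs,x))-\tfrac12 .
\]
We use $\dot\mu=\mu(1-\mu)\le\frac14$ and $|\ddot\mu|\le\frac1{6\sqrt3}<\frac1{10}$. Set $\kappa=\max_{x,x'}1/\dot\mu(h(x,x'))\ge4$. The constant $L=\max_{x,x'}\dot\mu(h(x,x'))$ of \citet{kayal} equals $\frac14$, since $h(x,x)=0$.

\begin{assumption}\label{ass}
The utility lies in the RKHS $\Hc_k$ of a known kernel with $k(x,x)\le1$, and $\|f\|\le B$.
\end{assumption}

\subsection{Prediction and Uncertainty Estimation}

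For $z=(x,x')$ let $\phi(z)=k(\cdot,x)-k(\cdot,x')$, so that $h(z)=\ip f{\phi(z)}$ and $\|\phi(z)\|\le2$. Given observations $(z_i,y_i)_{i\le N}$, write $\phi_i=\phi(z_i)$. For $\lambda>0$, the prediction is $\hat h(z)=\ip{\hat f}{\phi(z)}$, where $\hat f$ minimizes the strongly convex loss
\[
\Lc(g)=\sum_{i=1}^N\Big(\log\big(1+e^{\ip g{\phi_i}}\big)-y_i\ip g{\phi_i}\Big)+\frac\lambda2\|g\|^2,\qquad g\in\Hc_k .
\]
Let $\kappa_1=\kappa$ and $\kappa_r=6$ for $r\ge2$. Writing $\|v\|_A^2=\ip v{Av}$, the uncertainty in round $r$ is
\[
\sigma_N^2(z)=\lambda\|\phi(z)\|_{W^{-1}}^2,\qquad W=\lambda I+\kappa_r^{-1}\sum_{i=1}^N\phi_i\phi_i^{\top}.
\]
These are the feature-space forms of the quantities analyzed by \citet{kayal}: logistic regression with the RKHS-norm penalty, and the posterior variance with noise parameter $\lambda\kappa_r$, both for the dueling kernel $\ip{\phi(z)}{\phi(z')}$. With $K_N=[\ip{\phi_i}{\phi_j}]_{i,j\le N}$, the maximum information gain is
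\[
\Gamma_\rho(N)=\max_{z_1,\dots,z_N}\tfrac12\log\det(I+\rho^{-1}K_N).
\]
It is nondecreasing in $N$ and nonincreasing in $\rho$. Since $K_N$ has rank at most $|\Xc|$ and trace at most $4N$,
\begin{equation}\label{eq:rank}
\Gamma_\rho(N)\le\tfrac12|\Xc|\log(1+4N/\rho).
\end{equation}

\section{Algorithm Description}

MR-LPF runs rounds of lengths $N_1=\lceil\sqrt T\rceil$ and $N_{r+1}=\lceil\sqrt{N_rT}\rceil$. The last round, numbered $R$, is cut off at time $T$. Starting from $\Mc_1=\Xc$, round $r$ uses only its own observations and proceeds as follows.
\begin{enumerate}
\item For $n=1,\dots,N_r$, query a pair $z_n\in\Mc_r^2$ that maximizes $\sigma_{n-1}$. Ties are broken in any way that does not use the feedback of this round.
\item Compute $\hat h$ and $\sigma=\sigma_{N_r}$, and keep
\[
\Mc_{r+1}=\big\{x\in\Mc_r:\ \mu(\hat h(x,x'))+\beta_r\sigma(x,x')\ge\tfrac12\ \text{ for all }x'\in\Mc_r\big\}.
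\]
\end{enumerate}
The uncertainty does not involve the feedback. All queries of a round can therefore be regarded as fixed when the round begins.

\section{Analysis of MR-LPF}

Fix $\delta\in(0,1)$ and let $T\ge3$, so that $R\ge2$. Put $\ell=\log(2R|\Xc|/\delta)>1$ and
\[
\beta_r=\frac14\Big(B+\sqrt{\kappa_r\ell/\lambda}\Big),\qquad
C_r=\sqrt{\frac{8}{\log(1+4/(\lambda\kappa_r))}},\qquad C=C_2 .
\]
These are the constants of the original theorem.

\begin{theorem}[Regret bound; Theorem 4.1 of \citealp{kayal}]\label{thm:regret}
Under Assumption~\ref{ass}, there is a $T_0$, depending only on $B,\kappa,\lambda,\delta$ and $|\Xc|$, such that for every $T\ge T_0$, with probability at least $1-\delta$, MR-LPF satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le2CR\beta_R\sqrt{\Gamma_{4\lambda}(T)}\,\big(\sqrt T+1\big).
\end{equation}
Moreover, $R\le\lceil\log_2\log_2T\rceil+1$.
\end{theorem}

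\subsection{The Threshold $T_0$}

The proof identifies horizons at which \eqref{eq:main} holds. Define
\[
\alpha_r=\frac14\Big(B+\frac45\sqrt{\kappa_r\ell/\lambda}\Big)<\beta_r,\qquad
U_r=C_r\sqrt{\Gamma_{\lambda\kappa_r}(N_r)},\qquad U=C\sqrt{\Gamma_{4\lambda}(T)} .
\]
We prove \eqref{eq:main} whenever
\begin{align}
2\beta_rU_r/\sqrt{N_r}&\le\tfrac14N_r^{-1/4}\quad\text{for all }r<R,\tag{A}\label{A}\\
2\beta_1U_1&\le\big(2\beta_R+(R-1)(\beta_R-\alpha_R)\big)U,\tag{B}\label{B}
\end{align}
and we show that both conditions hold for all large $T$. Condition~\eqref{A} alone gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\Reg(T)\le\big((R-1)(\alpha_R+\beta_R)U+2\beta_1U_1\big)\big(\sqrt T+1\big).
\end{equation}
The term $2\beta_1U_1$ accounts for round 2 and is the only one that involves $\kappa$. Condition~\eqref{B} absorbs it.

Appendix B of \citet{kayal} takes $T_0$ to be the first horizon with $2\beta_1U_1/\sqrt{N_1}\le\frac14$. Each part of the next result shows that this is too early.

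\begin{proposition}\label{prop:examples}
Let $\lambda=1$ and $\delta=\frac14$. In each of the following cases, \eqref{eq:main} fails with probability at least $\frac34$.
\begin{enumerate}
\item[(i)] For every large $\kappa$: an instance with three actions and $T=\lceil e^\kappa\rceil$, in which \eqref{A} holds.
\item[(ii)] For every $a\in[0,\frac14)$: instances with bounded $B$ and $\kappa$ and arbitrarily large $T$, in which \eqref{B} holds and \eqref{A} holds with $N_r^{-a}$ in place of $N_r^{-1/4}$.
\end{enumerate}
\end{proposition}

So \eqref{B} cannot be dropped, and the exponent in \eqref{A} is the best possible.

\begin{remark}
Condition~\eqref{A} says that $\Gamma_{\lambda\kappa_r}(N_r)\le\sqrt{N_r}/(8\beta_rC_r)^2$. If $\Gamma(N)=\Oc(N^c)$ with $c<\frac12$ uniformly in $\Xc$, then $T_0$ is polylogarithmic in $|\Xc|$. For other kernels we rely on \eqref{eq:rank}. Condition~\eqref{B} always holds when $\kappa\le6$. For $\kappa>6$ it holds as soon as $\Gamma_{4\lambda}(T)\ge(\kappa/6)^2\Gamma_{\lambda\kappa}(N_1)$, because $\beta_1/\beta_R$ and $C_1/C$ are at most $\sqrt{\kappa/6}$. In the worst case our $T_0$ is doubly exponential in $\kappa$, whereas part~(i) forces only a single exponential.
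\end{remark}

\subsection{Confidence Intervals and Proofs}

Only comparisons with $\xs$ need confidence intervals.

\begin{theorem}[Confidence bounds]\label{thm:conf}
Let $\xs\in\Mc\subseteq\Xc$. Let $z_1,\dots,z_N\in\Mc^2$ be fixed pairs with independent feedback, and write $\sigma=\sigma_N$. Suppose that $\dot\mu(h(z_i))\ge1/\kappa_r$ for all $i$, and that $8\alpha_r\sigma(\xs,x)\le N^{-1/4}$ for all $x\in\Mc$. Then, with probability at least $1-\delta/R$,
\[
|\hat h(\xs,x)-h(\xs,x)|\le4\alpha_r\sigma(\xs,x)\qquad\text{for all }x\in\Mc .
\]
\end{theorem}

This takes the place of Theorem~4.7 of \citet{kayal}, which has no smallness hypothesis on $\sigma$ and fails in the example of Proposition~\ref{prop:examples}(ii). Appendix~\ref{app:regret} derives Theorem~\ref{thm:regret} from Theorem~\ref{thm:conf} by one induction over the rounds. Appendix~\ref{app:conf} proves Theorem~\ref{thm:conf}.

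\section{Conclusion}

The regret bound of MR-LPF follows from the invariance of a confidence box under a Newton step. The argument keeps the algorithm and the bound unchanged, and it supplies a valid threshold $T_0$. We have not determined the smallest possible dependence of $T_0$ on $\kappa$.

\appendix

\section{Proof of the Regret Bound}\label{app:regret}

\paragraph{Uncertainty at the end of a round.}
Let $\rho=\lambda\kappa_r$. By concavity,
\begin{equation}\label{eq:chord}
u\le\tfrac12C_r^2\log(1+u/\rho)\qquad\text{for }0\le u\le4 .
\end{equation}
Uncertainty decreases with $n$, and $z_n$ maximizes it. So for $z\in\Mc_r^2$,
\begin{equation}\label{eq:var}
N_r\sigma_{N_r}^2(z)\le\sum_{n=1}^{N_r}\sigma_{n-1}^2(z_n)\le\tfrac12C_r^2\log\prod_{n=1}^{N_r}\big(1+\sigma_{n-1}^2(z_n)/\rho\big)\le U_r^2 .
\end{equation}
The last step holds because the $n$-th query multiplies $\det W$ by the $n$-th factor, so the product is $\det(W/\lambda)=\det(I+K_{N_r}/\rho)$.

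\paragraph{Induction over the rounds.}
Assume \eqref{A}. Suppose that round $r<R$ begins with
\begin{equation}\label{eq:inv}
\xs\in\Mc_r\qquad\text{and}\qquad\dot\mu(h)\ge1/\kappa_r\ \text{ on }\Mc_r^2 ,
\end{equation}
as round 1 does. By \eqref{eq:var} and \eqref{A}, Theorem~\ref{thm:conf} applies conditionally on the past. Put $\hat\Delta(x)=\mu(\hat h(\xs,x))-\frac12$. Since $\dot\mu\le\frac14$, except with probability $\delta/R$ we have
\[
|\hat\Delta(x)-\Delta(x)|\le\alpha_r\sigma(\xs,x)\qquad\text{for all }x\in\Mc_r .
\]
As $\Delta\ge0$, this gives $\hat\Delta(x)\ge-\beta_r\sigma(\xs,x)$, so $\xs$ is kept. Any kept $x$ has passed its test against $\xs$, which reads $\hat\Delta(x)\le\beta_r\sigma(\xs,x)$. Hence
\begin{equation}\label{eq:gap}
\Delta(x)\le(\alpha_r+\beta_r)U_r/\sqrt{N_r}\le\tfrac14\qquad\text{for all }x\in\Mc_{r+1}.
\end{equation}
All utilities on $\Mc_{r+1}$ thus lie in $[f(\xs)-\log3,\,f(\xs)]$, and so $\dot\mu(h)\ge\frac3{16}>\frac16$ on $\Mc_{r+1}^2$. This is \eqref{eq:inv} for $r+1$. With probability at least $1-\delta$, therefore, \eqref{eq:gap} holds for every $r<R$.

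\paragraph{Total regret.}
Since $N_{r+1}\le\sqrt{N_r}(\sqrt T+1)$, round $r+1$ costs at most $(\alpha_r+\beta_r)U_r(\sqrt T+1)$. The coefficient $(\alpha_r+\beta_r)U_r$ is at most $2\beta_1U_1$ for $r=1$, and at most $(\alpha_R+\beta_R)U$ for $r\ge2$.

For round 1, \eqref{eq:chord} with $\rho=6\lambda$ gives $\|\phi(z)\|^2\le C^2\Gamma_{6\lambda}(1)\le U^2$. So $\Delta\le BU/4\le\alpha_RU$, and this round costs at most $\alpha_RU(\sqrt T+1)$. Adding the rounds gives \eqref{eq:explicit}, and \eqref{B} turns \eqref{eq:explicit} into \eqref{eq:main}.

\paragraph{The number of rounds and $T_0$.}
By induction, $N_r\ge T^{1-2^{-r}}$ for $r<R$. This is at least $T/2$ once $r\ge\log_2\log_2T$. Two such rounds cannot both precede the last one, so $R\le\lceil\log_2\log_2T\rceil+1$. Also $R\to\infty$ as $T\to\infty$, since $N_r=o(T)$ for each fixed $r$.

By \eqref{eq:rank}, $\beta_rU_r=\Oc(\log T)$, while $N_r\ge\sqrt T$ for $r<R$. So \eqref{A} holds for all large $T$. Finally,
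\[
U_1\le\frac{C_1}{C}U\qquad\text{and}\qquad\frac{2\beta_1}{\beta_R-\alpha_R}=\frac{10}{\sqrt6}\Big(B\sqrt{\lambda/\ell}+\sqrt\kappa\Big),
\]
so \eqref{B} holds once $R\ge1+5(C_1/C)(B\sqrt\lambda+\sqrt\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's inequality.} If the $\varepsilon_i$ are independent and centered, each with range of length at most one, and $a$ is a fixed vector, then $|\sum_ia_i\varepsilon_i|\le\|a\|_2\sqrt{\ell/2}$ with probability at least $1-2e^{-\ell}$.
\item \emph{Brouwer's theorem.} A continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.
\end{itemize}

\paragraph{The box and the Newton step.}
Let $E$ be the span of the vectors $\phi(\xs,x)$, $x\in\Mc$. It contains every $\phi_i$, because $\phi(x,x')=\phi(\xs,x')-\phi(\xs,x)$. Let $\theta$ be the orthogonal projection of $f$ onto $E$. The box
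\[
Q=\big\{e\in E:\ |\ip e{\phi(\xs,x)}|\le4\alpha_r\sigma(\xs,x)\ \text{ for all }x\in\Mc\big\}
\]
is nonempty, compact and convex. We must show that $\hat f-\theta\in Q$.

Write $h_i=h(z_i)$ and $\varepsilon_i=y_i-\mu(h_i)$. The Hessian of $\Lc$ at $\theta$ is $H=\lambda I+\sum_i\dot\mu(h_i)\phi_i\phi_i^\top$. It is deterministic, preserves $E$, and satisfies $H\succeq W$. Define the continuous map $\Psi:E\to E$ by
\[
\Psi(e)=e-H^{-1}\nabla\Lc(\theta+e)=H^{-1}\Big(\sum_i\big(\varepsilon_i-q_i(e)\big)\phi_i-\lambda\theta\Big),
\]
where $q_i(e)=\mu(h_i+\ip e{\phi_i})-\mu(h_i)-\dot\mu(h_i)\ip e{\phi_i}$. A fixed point satisfies $\nabla\Lc(\theta+e)=0$, so it equals $\hat f-\theta$. By Brouwer's theorem, it suffices to show that $\Psi(Q)\subseteq Q$.

\paragraph{The box is invariant.}
For $e\in Q$, the hypothesis on $\sigma$ and the triangle inequality give $|\ip e{\phi_i}|\le N^{-1/4}$. By Taylor's theorem $|q_i(e)|\le N^{-1/2}/20$, and so $\|q(e)\|_2\le\frac1{20}$.

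Fix $z=(\xs,x)$ with $x\in\Mc$. Let $v=H^{-1}\phi(z)$ and $a_i=\ip v{\phi_i}$. Using $H\succeq W$ twice,
\[
\lambda\|v\|^2+\kappa_r^{-1}\|a\|_2^2=\|v\|_W^2\le\|v\|_H^2=\|\phi(z)\|_{H^{-1}}^2\le\sigma^2(z)/\lambda .
\]
Thus $\lambda\|v\|\le\sigma(z)$ and $\|a\|_2\le\sqrt{\kappa_r/\lambda}\,\sigma(z)$. The vector $a$ is deterministic. Hoeffding's bound therefore holds for all $x\in\Mc$ at once, except with probability $2|\Xc|e^{-\ell}=\delta/R$. When it does, every $e\in Q$ satisfies
\begin{align*}
|\ip{\Psi(e)}{\phi(z)}|&=\Big|\sum_ia_i\varepsilon_i-\sum_ia_iq_i(e)-\lambda\ip v\theta\Big|\\
&\le\Big(\sqrt{\kappa_r/\lambda}\,\big(\sqrt{\ell/2}+\tfrac1{20}\big)+B\Big)\sigma(z)\le4\alpha_r\sigma(z),
\end{align*}
because $\ell\ge1$ and $\frac1{\sqrt2}+\frac1{20}<\frac45$. Hence $\Psi(Q)\subseteq Q$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\subsection{Part (i): Round 2 Can Cost Order $\kappa\sqrt T$}

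Take $\Xc=\{1,2,3\}$ with the identity kernel, $f=(0,-g,-D)$ and $B=D+1$, where $D$ is large and $0<g<1$. Then $\kappa=2+2\cosh D$. Let $T=\lceil e^\kappa\rceil$, and choose $g$ so that $\Delta(2)=\kappa/(40\sqrt{N_1})$. By \eqref{eq:rank}, $\beta_rU_r$ is at most polynomial in $\kappa$, so \eqref{A} holds.

At the end of round 1 we have $W\preceq(1+2N_1/\kappa)I$, and hence $\sigma^2(1,2)\ge\kappa/(4N_1)$. Since $\beta_1-\alpha_1\ge\sqrt\kappa/20$, it follows that $\Delta(2)\le(\beta_1-\alpha_1)\sigma(1,2)$. On the event of Theorem~\ref{thm:conf}, which has probability at least $\frac34$, we get $\hat\Delta(2)\le\beta_1\sigma(1,2)$ and $\hat h(2,3)\ge D-2>0$. So action 2 is kept.

The pair $(1,1)$ has zero uncertainty while $(1,2)$ has positive uncertainty. Every query of round 2 therefore contains action 2 or 3, and
\[
\Reg(T)\ge N_2\Delta(2)/2\ge\kappa\sqrt T/80 .
\]
On the other hand, $R$ and $\beta_R$ are $\Oc(\log\kappa)$ and $\Gamma_4(T)=\Oc(\kappa)$. The right side of \eqref{eq:main} is thus only $\Oc(\sqrt{\kappa T}\log^2\kappa)$. \qed

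\subsection{Part (ii): Round 1 Can Remove the Best Action}

The example uses the incidental-parameter effect of \citet{neyman}: averaging many estimates reduces their noise but not their bias.

\paragraph{The instance.}
Choose $\eta\in(0,1)$ with $\frac12-\frac1{4-2\eta}>a$. Let $d\to\infty$, $m=\lceil d^{1-\eta}\rceil$ and $T=(2md)^2$, so that $N_1=2md$. Take orthonormal vectors $e_{bj}$ for $b\in\{1,2\}$ and $0\le j\le d$. Below, $\avg$ denotes the average over $1\le j\le d$, and for these $j$ we put
\[
p_{bj}=e_{bj}+e_{b0}/10,\qquad\bar p_b=\avg p_{bj},\qquad u_1=(2+1/m)\bar p_1,\qquad u_2=\bar p_2 .
\]
The actions are $u_1$, $u_2$ and all $\pm p_{bj}/2$, with the linear kernel. Let $f=10e_{10}+20e_{20}$ and $B=23$. Then $\ip f{p_{bj}}=b$, and $\kappa$ is bounded. The best action is $u_1$, and every other utility is smaller by at least $1/m$.

Condition \eqref{B} holds for large $d$ because $R\to\infty$. For $r<R$ we have $N_r\ge d^{2-\eta}$, so \eqref{eq:rank} gives $\beta_rU_r/\sqrt{N_r}=\Oc(\sqrt{d/N_r}\log d)=o(N_r^{-a})$.

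\paragraph{The queries of round 1.}
Write $|v|=\|v\|_{W^{-1}}$, so that $\sigma(x,x')=|x-x'|$. Suppose that so far only the pairs $(p_{bj}/2,-p_{bj}/2)$ have been queried, $n_{bj}$ times each. View $W^{-1}$ as a Gaussian posterior covariance, and condition on the coordinate along $e_{b0}$. The law of total variance gives
\[
|p_{bj}|^2=w+w^2|e_{b0}/10|^2,\qquad w=\kappa/(\kappa+n_{bj}).
\]
Let $n=\min_jn_{bj}$. We always have $|u_b|^2\le9(\frac1{100}+\frac1d)$. For $n\ge1$ we also have $|u_b|^2\le9\kappa/(nd)$, since $W\succeq(nd/\kappa)\bar p_b\bar p_b^\top$. So for large $d$,
\[
|u_b|^2<\frac{\kappa}{4(\kappa+n)}\le\max_j|p_{bj}/2|^2 .
\]
The longest action in this norm is therefore some $p_{bj}/2$, with $j$ least queried in its block $b$. By the triangle inequality, pairing it with its negative maximizes $\sigma$. The two blocks are orthogonal and isometric, so ties can be broken by alternating between them. Round 1 then queries each pair $(p_{bj}/2,-p_{bj}/2)$ exactly $m$ times, and ends with
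\begin{equation}\label{eq:width}
\beta_1\sigma(u_1,u_2)=\Oc\big(\sqrt{\log d/(md)}\big)=o(1/m).
\end{equation}

\paragraph{The bias.}
Fix $b$. Let $t_j=\ip{\hat f}{p_{bj}}$ and $\bar t=\avg t_j$, and let $\mu(b)+\xi_j$ be the average of the $m$ labels of pair $j$. By the inequalities of Hoeffding and Chebyshev, with probability tending to one,
\[
\max_j|\xi_j|=o(1),\qquad\avg\xi_j=o(1/m),\qquad\avg\xi_j^2=(\dot\mu(b)+o(1))/m .
\]
Put $c_j=\mu(b)+\xi_j-\mu(t_j)$. The equation $\nabla\Lc(\hat f)=0$ gives $t_j=mc_j+\frac m{100}\sum_ic_i$, that is,
\begin{equation}\label{eq:stat}
\mu(t_j)=\mu(b)+\xi_j-\frac1m\Big(t_j-\frac d{d+100}\,\bar t\Big).
\end{equation}
At an index where $t_j$ has the largest absolute value, the bracket has the sign of $t_j$. Hence $\max_j|t_j|\le\max_j|\mu^{-1}(\mu(b)+\xi_j)|=\Oc(1)$.

Now \eqref{eq:stat} gives $\mu(t_j)-\mu(b)=\xi_j+\Oc(1/m)$ uniformly in $j$. So $\max_j|t_j-b|=o(1)$ and $\avg(t_j-b)^2=(1+o(1))/(m\dot\mu(b))$. Averaging \eqref{eq:stat} gives $\avg\mu(t_j)=\mu(b)+o(1/m)$. A second-order expansion of $\mu$ at $b$ then yields
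\[
\bar t-b=\frac1m\Big(-\frac{\ddot\mu(b)}{2\dot\mu(b)^2}+o(1)\Big)=\frac{\sinh b+o(1)}m .
\]
Combining the two blocks,
\[
\hat h(u_1,u_2)=\frac{1+2\sinh1-\sinh2+o(1)}m<-\frac1{4m}.
\]
By \eqref{eq:width}, $u_1$ is removed. Every later step costs at least $\mu(1/m)-\frac12\ge1/(5m)$, so with probability tending to one,
\[
\Reg(T)\ge(T-N_1)/(5m)=\Omega(d\sqrt T).
\]
By \eqref{eq:rank}, the right side of \eqref{eq:main} is only $\Oct(\sqrt{dT})$. \qed

\end{document}
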